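# A Moment Proof for a Data-Driven Bandwidth Rule in Regression with Generalized Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mou and Wu select the bandwidth of a deconvolution regression estimator from the data. They state that, at a point and in probability, its squared error is within a factor $\ln n$ of the rate for known smoothness. For local Hölder classes and ordinary smooth noise we give a short proof whose only probability inequality is Markov's. It needs two conditions on which the original argument also relies: the bandwidth grid stops where the penalties reach constant order, and the tails of the response are controlled. For the latter, uniform square integrability suffices in place of boundedness. Every positive penalty constant is admissible. If that constant is replaced by $\ln\ln n$, bounded conditional error variances suffice on the whole class. Two examples show that the statement as printed is false when either condition is simply omitted.

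**Keywords:** Data-driven bandwidth; Regression estimation; Deconvolution; Moment inequality

## 1. Introduction

Our aim is a simple proof of the adaptation theorem of Mou and Wu [1]. The value $m(x)$ at a fixed $x\in\mathbb R^d$ is to be estimated from i.i.d. copies $(W_j,Y_j)$, $1\le j\le n$, of

$$Y=m(X)+\varepsilon,\qquad W=X+B\delta. \tag{1}$$

Here $X$ has an unknown density $f$, the noise $\delta$ has a known density $g$, and $B$ is Bernoulli with known mean $\alpha\in[0,1]$. We take $(X,\varepsilon)$, $B$ and $\delta$ independent, with $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)\le C_3$.

The case $\alpha=0$ is ordinary regression. The case $\alpha=1$ is regression with errors in variables, studied by Fan and Truong [2], Meister [3] and Guo and Liu [4]. Intermediate values go back to Hesse [5] in density estimation.

Write $\varphi^{ft}(t)=\int\varphi(z)e^{itz}dz$. As in [1], the noise is ordinary smooth: for some $\beta=\beta(\alpha)\ge0$ and $c_g>0$,

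$$G_\alpha(t):=Ee^{itB\delta}=1-\alpha+\alpha g^{ft}(t),\qquad |G_\alpha(t)|\ge c_g(1+|t|^2)^{-\beta/2}. \tag{2}$$

Put $a:=2\beta+d$ and $p:=mf$. For $s>0$, the class $\zeta_{x,s}$ consists of the pairs $(m,f)$ such that

$$\|f\|_\infty+\|m^2f\|_\infty\le C_1,\qquad p\in L^1,\qquad f(x)\ge C_2>0,$$

and such that $\varphi=f$ and $\varphi=p$ both satisfy

$$|\partial^\gamma\varphi(y)-\partial^\gamma\varphi(z)|\le C_0|y-z|^{s-\lfloor s\rfloor}\qquad(|\gamma|=\lfloor s\rfloor)$$

on the cube of half-side $r$ centred at $x$. The constants are fixed. Theorem 1 of [1] asserts that the selected bandwidth $h_0$ satisfies

$$\lim_{c\to\infty}\ \limsup_{n\to\infty}\ \sup P\Big[|\hat m_{h_0}(x)-m(x)|^2\ge c(\ln n)\,n^{-\frac{2s}{2s+a}}\Big]=0. \tag{3}$$

The proof in [1] uses two facts that its statement does not supply.

* It uses that the penalties $\hat\mu_h$ are bounded on the grid. The printed grid ends at the largest $k$ with $k2^k\le n$, which gives this only when $a=1$. In general the condition must read $k2^{ka}\le n$.
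* It applies Bernstein's inequality for bounded summands to the numerator of the estimator, which requires bounded $Y$.

We prove (3), with a smaller logarithmic factor, for the same estimator and rule on the corrected grid and under a tail condition weaker than boundedness. Section 3 shows that (3) is false in general if either repair is left out.

The selection rule is of Goldenshluger–Lepski type [6] and descends from Lepski's method [7]. Lepski and Willer [8] and Liu and Wu [9] use such rules for densities observed with the noise in (1). The closest regression results are those of Chichignoud et al. [10] for $\alpha=1$, and of Bertin, Fermín and Padrino [11] for dependent data with $\alpha=0$. Both assume Gaussian errors, tune the numerator and denominator separately, and keep the denominator away from zero. They bound moments of the loss, which is a stronger kind of conclusion than (3). Like [1], they use exponential inequalities and a sufficiently large penalty constant.

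For (3) neither device is needed. There are about $\ln n$ bandwidths, and Chebyshev's inequality already bounds the failure probability of each by a multiple of $1/\ln n$. Any gain over this bound finishes the proof, and a fourth moment provides one. The other ingredients are classical. Lemma 3 is Lepski's comparison argument, and the bias bound, the truncation and the centring of the ratio at $m(x)$ are standard in kernel regression.

## 2. Data-Driven Bandwidth

We write $A\lesssim A'$ for $A\le CA'$, and $A\asymp A'$ when this holds in both directions. In this section $C$ depends only on $d,s,K,\beta,c_g,r$ and $C_0,\dots,C_3$.

Let $K$ be a real kernel with $\int K=1$, $\int(1+|u|^s)|K(u)|du<\infty$, vanishing moments of orders $1,\dots,\lfloor s\rfloor$, and $\operatorname{supp}K^{ft}\subset[-1,1]^d$. A real Schwartz kernel with this Fourier support and $K^{ft}=1$ near $0$ serves for all $s$. For $0<h\le1$ put $K_h=h^{-d}K(\cdot/h)$ and

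$$L_h(z):=(2\pi)^{-d}\int e^{-itz}\frac{K^{ft}(ht)}{G_\alpha(t)}\,dt .$$

The estimator of [1] at $x$ is $\hat m_h:=\hat p_h/\hat f_h$, taken to be $0$ if $\hat f_h=0$, where

$$\hat p_h:=\frac1n\sum_{j=1}^nY_jL_h(x-W_j),\qquad \hat f_h:=\frac1n\sum_{j=1}^nL_h(x-W_j).$$

By (2), the integrand defining $L_h$ is $\lesssim h^{-\beta}$ and is supported on a cube of volume $(2/h)^d$. With Plancherel's identity this gives

$$\|L_h\|_\infty^2\lesssim h^{-a-d},\qquad \|L_h\|_2^2\lesssim h^{-a}. \tag{4}$$

**Lemma 1.** *On $\zeta_{x,s}$ we have $|E\hat f_h-f(x)|+|E\hat p_h-p(x)|\lesssim h^s$.*

*Proof.* Averaging over $B\delta$ cancels $G_\alpha$, so $E[L_h(x-W)|X,Y]=K_h(x-X)$. The two expectations are therefore $K_h*f(x)$ and $K_h*p(x)$.

Let $\varphi$ be $f$ or $p$, both of which are bounded by $C_1$. Let $\Pi$ be the Taylor polynomial of degree $\lfloor s\rfloor$ of $u\mapsto\varphi(x-u)$ at $0$. On the cube $\|u\|_\infty<r$ we have $|\varphi(x-u)-\Pi(u)|\lesssim|u|^s$. Hence $\Pi$ is $\lesssim1$ on that cube, and so are its coefficients. The same remainder bound then holds for all $u$. Integrate it against $K_h$ and use $\int K_h\Pi=\varphi(x)$. ∎

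Put $\sigma_h^2:=(nh^a)^{-1}$. For a function $V$ of $(X,Y)$, define

$$Z_h(V):=\frac1n\sum_{j=1}^n\big(V_jL_h(x-W_j)-E[VL_h(x-W)]\big).$$

**Lemma 2.** *(i) If $f(u)E(V^2|X=u)\le A$ for almost every $u$, then $EZ_h(V)^2\lesssim A\sigma_h^2$.*

*(ii) If $|V|\le T$, $\|f\|_\infty\le C_1$ and $nh^d\ge1$, then $EZ_h(V)^4\lesssim T^4\sigma_h^4$.*

*Proof.* Let $U=VL_h(x-W)$. Conditioning on $B\delta$ and integrating over $X$ gives $EU^2\le A\|L_h\|_2^2\lesssim Ah^{-a}$, which proves (i). In (ii) we may take $A=C_1T^2$, and $|U|\le T\|L_h\|_\infty$. Expanding the fourth power and using (4),

$$EZ_h(V)^4\lesssim\frac{(EU^2)^2}{n^2}+\frac{EU^4}{n^3}\lesssim T^4\sigma_h^4\Big(1+\frac1{nh^d}\Big).\qquad ∎$$

The grid and the penalties are

$$\Omega:=\{1,2^{-1},\dots,2^{-k_n}\},\qquad k_n:=\max\{k:k2^{ka}\le n\},\qquad \hat\mu_h:=\lambda\sigma_h\sqrt{\ln n}. \tag{5}$$

Thus $k_n\asymp\ln n$ and $2^{-k_n}\asymp(\ln n/n)^{1/a}$. Also $nh^d\ge1$ on $\Omega$, and $\sum_{h\in\Omega}\sigma_h^2\le2/k_n$. The rule of [1] takes for $h_0$ any minimizer over $\Omega$ of $\hat\xi_h+2\hat\mu_h$, where

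$$\hat\xi_h:=\max_{h_*\in\Omega}\big[\,|\hat m_{\max(h,h_*)}-\hat m_{h_*}|-\hat\mu_h-\hat\mu_{h_*}\big]_+ .$$

The next lemma is deterministic and holds for any finite grid.

**Lemma 3.** *Let $h_1\in\Omega$ and $\theta\in\mathbb R$. If $|\hat m_h-\theta|\le\hat\mu_h$ for all $h\le h_1$ in $\Omega$, then $|\hat m_{h_0}-\theta|\le4\hat\mu_{h_1}$.*

*Proof.* The triangle inequality gives $\hat\xi_{h_1}=0$, so $\hat\xi_{h_0}+2\hat\mu_{h_0}\le2\hat\mu_{h_1}$. Since $\hat\mu_h$ is strictly decreasing, $h_0\ge h_1$. Taking $h_*=h_1$ in $\hat\xi_{h_0}$ now yields

$$|\hat m_{h_0}-\hat m_{h_1}|\le\hat\xi_{h_0}+\hat\mu_{h_0}+\hat\mu_{h_1}\le3\hat\mu_{h_1}.$$

Add $|\hat m_{h_1}-\theta|\le\hat\mu_{h_1}$. ∎

Let $\mathcal F$ be any family of laws of $(X,Y)$ as in (1) with $(m,f)\in\zeta_{x,s}$, and put

$$\tau(T):=\sup_{\mathcal F}\ \operatorname*{ess\,sup}_u\ f(u)\,E\big(Y^2\mathbf 1_{|Y|>T}\,\big|\,X=u\big).$$

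We always have $\tau(T)\le C_1(1+C_3)$. Moreover $\tau(T)\to0$ as $T\to\infty$ if $Y$ is uniformly bounded. The same is true if $m$ is uniformly bounded and $\varepsilon$ is independent of $X$ with a fixed law of finite variance.

**Theorem 1.** *Assume (2), use the grid (5), and suppose that either*

*(a) $\lambda>0$ is any constant and $\tau(T)\to0$ as $T\to\infty$, or*

*(b) $\lambda=\ln\ln n$, with no condition on $\tau$.*

*Then there is a constant $C$ such that*

$$\lim_{n\to\infty}\ \sup_{\mathcal F}P\Big[|\hat m_{h_0}-m(x)|^2>C\Big(\frac{\lambda^2\ln n}{n}\Big)^{\frac{2s}{2s+a}}\Big]=0. \tag{6}$$

*In particular, (3) holds over $\mathcal F$ in both cases.*

*Proof.* Put $V=Y-m(x)$ and $N_h=\hat p_h-m(x)\hat f_h$. Then $N_h-EN_h=Z_h(V)$, and $\hat m_h-m(x)=N_h/\hat f_h$ whenever $\hat f_h\ne0$. Consider the event

$$\mathcal E:=\big\{|Z_h(1)|\le C_2/4\ \text{ and }\ |Z_h(V)|\le C_2\hat\mu_h/4\ \text{ for all }h\in\Omega\big\}.$$

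Fix $T\ge C_1/C_2\ge|m(x)|$ and split $V=V\mathbf 1_{|Y|\le T}+V\mathbf 1_{|Y|>T}$. The first part is bounded by $2T$. The second satisfies Lemma 2(i) with $A=4\tau(T)$. Apply Markov's inequality with the fourth moment to the first part, and with the second moment to the second part and to $Z_h(1)$:

$$P(\mathcal E^c)\lesssim\sum_{h\in\Omega}\Big(\sigma_h^2+\frac{T^4\sigma_h^4}{\hat\mu_h^4}+\frac{\tau(T)\sigma_h^2}{\hat\mu_h^2}\Big)\lesssim\frac1{\ln n}+\frac{T^4}{\lambda^4\ln n}+\frac{\tau(T)}{\lambda^2}.$$

In case (a), let $n\to\infty$ and then $T\to\infty$. In case (b), keep $T$ fixed. Either way $\sup_{\mathcal F}P(\mathcal E^c)\to0$.

By Lemma 1, both $|EN_h|$ and $|E\hat f_h-f(x)|$ are at most $C_4h^s$ for a constant $C_4$. Choose $\kappa\in(0,1]$ with $C_4\kappa^s\le C_2/4$. Put $\rho=(\lambda^2\ln n/n)^{1/(2s+a)}$, so that $\hat\mu_h=\rho^s(\rho/h)^{a/2}$. Let $h_1$ be the power of $2$ in $(\kappa\rho/2,\kappa\rho]$. For large $n$ we have $\rho\le1$ and $h_1\in\Omega$.

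For $h\le h_1$, the two biases are at most $C_2\rho^s/4\le C_2\min(1,\hat\mu_h)/4$. So on $\mathcal E$, for all $h\le h_1$ in $\Omega$,

$$\hat f_h\ge C_2/2,\qquad |N_h|\le C_2\hat\mu_h/2,\qquad\text{and hence}\qquad|\hat m_h-m(x)|\le\hat\mu_h .$$

Lemma 3 gives $|\hat m_{h_0}-m(x)|\le4\hat\mu_{h_1}\lesssim\rho^s$, which proves (6). Finally, (3) follows because $(\lambda^2\ln n)^{2s/(2s+a)}=o(\ln n)$. ∎

**Remark.** For $a=1$, (5) is the printed grid. For $a>1$, Theorem 1 also holds on the printed grid if every $\hat m_h$ is first clipped to $[-(\ln n)^{1/8},(\ln n)^{1/8}]$. To see this, impose $\mathcal E$ only on the bandwidths with $\sigma_h^2\le(\ln n)^{-1/2}$, for which $\sum\sigma_h^2\to0$. For large $n$, clipping does not increase their errors. The remaining bandwidths have $\hat\mu_h\ge\lambda(\ln n)^{1/4}$, so the hypothesis of Lemma 3 is automatic for them.

## 3. Limits of the Rule

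This section is not needed for Theorem 1. It shows why the printed statement has to be repaired. We take $x=0$, $\varepsilon=0$, $C_1=2$, $C_2=1/2$, $r=1/4$ and any fixed $\lambda>0$. The kernel $K$ is an even real Schwartz function with $K^{ft}=1$ on $[-\frac12,\frac12]^d$ and $\operatorname{supp}K^{ft}\subset[-1,1]^d$. Implied constants may now depend on $\lambda$ and $g$.

**Proposition 1.** *Let $d=2$, $\alpha=1/3$ and $\beta=0$. For a suitable $g$, (3) fails on the printed grid for every $s$, even with $0\le Y\le1$.*

*Proof.* Let $g$ be a smooth density supported in $[3,4]\times[0,1]$. Then $|G_\alpha|\ge1/3$, and expanding $1/G_\alpha$ in a geometric series gives

$$L_h=\tfrac32(K_h+K_h*\ell),\qquad \ell:=\sum_{k\ge1}(-\tfrac12)^kg^{*k}.$$

The function $\ell$ has bounded derivatives of each order and vanishes for $z_1<3$. It equals $-g/2$ for $3\le z_1\le4$ and $g*g/4$ for $6\le z_1\le8$. By continuity, $\ell(z_\pm)=\pm b$ for some $b>0$ and points $z_\pm$.

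Let $S_\pm$ be the squares of area $1/n$ centred at $-z_\pm$, and set

$$f=(1-2/n)\mathbf 1_{[-1/2,1/2]^2}+\mathbf 1_{S_+}+\mathbf 1_{S_-},\qquad m=\mathbf 1_{S_+}.$$

For large $n$ this pair lies in every $\zeta_{0,s}$. With probability tending to $\frac49e^{-2}$, each of $S_\pm$ contains exactly one $X_j$, both of these observations have $B_j=0$, and all $|W_j|\ge n^{-3/4}$. On this event $\ell(-W_j)=\pm b+O(n^{-1/2})$ for the two special observations, and $\ell(-W_j)=0$ for all the others.

The smallest printed bandwidth is $h\asymp\ln n/n$. For it, $K_h(-W_j)=O(n^{-2})$ and $\|K_h*\ell-\ell\|_\infty=O(h^2)$. Therefore

$$\tfrac23n\hat p_h=b+O(n^{-1/2}),\qquad \tfrac23n\hat f_h=O(n^{-1/2}).$$

Almost surely $\hat f_h\ne0$, since it is a nonzero real-analytic function of $(W_1,\dots,W_n)$. Thus $|\hat m_h|\gtrsim\sqrt n$, while $\hat\mu_h\asymp\sqrt{n/\ln n}$. Lemma 3 with $h_1=h$ and $\theta=\hat m_h$ gives $|\hat m_{h_0}|\gtrsim\sqrt n$, although $m(0)=0$. ∎

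**Proposition 2.** *Let $d=1$, $\alpha=1$ and $\beta=s=2$. For a suitable $g$ satisfying (2), (3) fails over the whole class $\zeta_{0,2}$ on the grid (5), for every fixed $\lambda$.*

*Proof.* We first construct the noise. Let $g_0\gtrsim(1+z^2)^{-1}$ be the average of the standard Cauchy and Laplace densities, and put

$$D(t):=\frac1{g_0^{ft}(t)}=\frac{2(1+t^2)}{1+(1+t^2)e^{-|t|}}.$$

Take a smooth even nonzero $\psi\ge0$ supported in $\frac12<|t|<1$, and define

$$G:=\frac1{D+iR},\qquad R(t):=\sum_{k\ge k_0}4^k\psi(2^{-k}t)\sin(kt).$$

Then $|G|\asymp(1+t^2)^{-1}$. The difference $G-g_0^{ft}$ is smooth and vanishes off the shells $2^{k-1}<|t|<2^k$, $k\ge k_0$. On the $k$th shell, it and its second derivative are $O(k^24^{-k})$. Its inverse Fourier transform is therefore real and $\lesssim(1+z^2)^{-1}\sum_{k\ge k_0}k^22^{-k}$ in absolute value. For large $k_0$, it follows that $G=g^{ft}$ for a bounded density $g\ge g_0/2$.

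Let $\Psi$ be the inverse Fourier transform of $\psi$, and put $h^{(k)}=2^{-k-1}$. For $k\ge k_0$, $|z-k|\le\frac12$ and dyadic $h\le h^{(k)}$, we have uniformly

$$L_h(z)=\tfrac12\,8^k\,\Psi(2^k(z-k))+O(1). \tag{7}$$

Indeed, if $2^l<1/h$, the $l$th shell contributes $\frac128^l[\Psi(2^l(z-l))-\Psi(2^l(z+l))]$. If $2^l=1/h$, it contributes the same with $\psi K^{ft}$ in place of $\psi$. Higher shells contribute nothing. Apart from the term shown in (7), each term is evaluated at distance at least $\frac12$ from its centre, so these terms sum to $O(1)$. The part $D$ contributes $2(K_h-K_h'')(z)+O(1)=O(1)$.

Next we construct the law. Fix $c_0\in(0,\frac12)$ with $\Psi\ge\Psi(0)/2$ on $[-c_0,c_0]$. Put $M=20/\Psi(0)$, and let $\eta\in(0,1)$ be small. For each $k$ with $n^{1/8}\le2^k\le n^{1/6}$, set

$$m=y_k:=Mn8^{-k}\hat\mu_{h^{(k)}},\qquad f=\eta/y_k^2\qquad\text{on }I_k:=[-k-\tfrac12,-k+\tfrac12).$$

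Note that $y_k^2\asymp n2^{-k}\ln n$. Spread the remaining mass, which is $1-o(1)$, uniformly on $[-\frac12,\frac12]$, and let $m=0$ off the $I_k$. For large $n$ this pair lies in every $\zeta_{0,s}$, and $\|m^2f\|_\infty=\eta$.

Call an observation a *hit* if $X\in I_k$ and $|W+k|\le c_02^{-k}$ for one of these $k$. Since $g\asymp1$ on $[-1,1]$, a hit has probability $q\asymp\sum_k\eta2^{-k}/y_k^2\asymp\eta/n$.

Suppose observation $j$ is a hit with index $k$, and write $\mu=\hat\mu_{h^{(k)}}$. By (7), for all $h\le h^{(k)}$ in $\Omega$ it contributes $\theta+o(\mu)$ to $\hat p_h$, where $\theta$ does not depend on $h$ and $5\mu\le\theta\le10\mu$. By (4), it contributes $o(1)$ to $\hat f_h$.

Apply Lemma 1 with smoothness $4$, Lemma 2(i) and Chebyshev's inequality to the other $n-1$ observations, which are independent of observation $j$. With probability $1-O(\eta)-o(1)$, both of the following hold:

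* none of them is a hit;
* for all $h\le n^{-1/8}$ in $\Omega$, they contribute at most $\hat\mu_h/2$ in absolute value to $\hat p_h$, and $1+o(1)$ to $\hat f_h$.

In that case $|\hat m_h-\theta|\le\hat\mu_h$ for all $h\le h^{(k)}$ in $\Omega$, when $n$ is large. Lemma 3 then gives $\hat m_{h_0}\ge\mu\ge n^{-3/16}$.

These events are disjoint for different $j$. Their total probability is $nq(1-O(\eta)-o(1))$, which stays bounded away from zero for small fixed $\eta$. Since $m(0)=0$ and $n^{-3/8}\gg(\ln n)n^{-4/9}$, (3) fails. ∎

## 4. Conclusion

On the grid where the penalties stop at constant order, the adaptation theorem of [1] follows from a bias bound, two moment bounds and Lepski's comparison. It holds for every positive penalty constant under uniform square integrability of the response. With $\lambda=\ln\ln n$ it holds on the whole class under bounded conditional error variances. The statement without these qualifications is false by Propositions 1 and 2. Those examples use specially chosen noise densities, and we do not decide whether the qualifications can be removed for particular ones.
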